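# Counting the Spurious Local Minimizers of an Exact Barrier-Penalty Function

Claude

*Autonomous unpublished manuscript*

The barrier-penalty function of Liu and Zhao treats the barrier parameter $\varepsilon\in[0,\bar\varepsilon]$ as a variable and need not be convex even for a linear program. We count its spurious local minimizers, meaning those with $0<\varepsilon<\bar\varepsilon$, when the penalty parameter $\sigma$ already exceeds the threshold $\sigma^*$ of global exactness. Consider problems with $m$ inequality constraints and a nonempty bounded feasible set, and write $\sigma=\sigma^*+m-\Delta$. Convex programs have no spurious minimizers if $\Delta\le0$ and can have arbitrarily many if $0<\Delta<m$. Linear programs have none if $\Delta\le\sqrt m$, and this is sharp for $m\ge3$. For $6\sqrt m\le\Delta<m$, the largest possible number for a linear program with unrestricted real data is $\exp\big(\Theta((\Delta^2/m)\ln(em/\Delta))\big)$.

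## 1. Introduction

A penalty function can be exact in two senses. Its global minimizers may solve the constrained problem, or all its local minimizers may be local solutions. A descent method needs the second property. For the $l_1$ penalty function [1] of a convex program the distinction disappears, because that function is convex.

Huyer and Neumaier [2] gained smoothness by turning a parameter of the penalty function into a variable. Liu and Zhao [3] applied this idea to the logarithmic barrier. For minimizing $f$ subject to $g_j\le0$, $j=1,\dots,m$, they proposed

$$f(x)-\varepsilon\sum_{j=1}^m\ln(\varepsilon-g_j(x))+\sigma\varepsilon, \tag{1}$$

to be minimized jointly in $x$ and $\varepsilon\in[0,\bar\varepsilon]$. Their exactness theorem says that, under a constraint qualification, local minimizers have $\varepsilon=0$ when $\sigma$ is large, but it does not say how large. Dolgopolik [4, 5] developed a general theory of penalty terms with an additional variable, including criteria for global exactness and for the absence of infeasible stationary points. De Marchi and Themelis [6] combine a penalty with a barrier in a way that preserves convexity, but they keep the barrier parameter fixed in each subproblem.

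Function (1) does not preserve convexity, so the two meanings of exactness may differ even for linear programs. How far apart are the two thresholds for $\sigma$, and how many false local solutions can occur between them? We know of no earlier work on this question.

For fixed $\varepsilon$, (1) is a shifted barrier function of the kind studied by Freund [7] and Polyak [8], and its minimizers form an infeasible central path. Paths associated with linear programs can be complicated. Murty [9] constructed parametric programs with exponentially many breakpoints, and Allamigeon et al. [10] constructed central paths with exponentially many turns. Such results do not answer our question. A turn need not give a local minimizer of (1), and the minimizers must all occur for a single $\sigma$ at which (1) is already globally exact.

In this paper we assume a nonempty bounded feasible set and write $\sigma=\sigma^*+m-\Delta$, where $\sigma^*$ is the threshold of global exactness. For convex programs we prove that raising $\sigma$ by $m$ above $\sigma^*$ removes all nonglobal local minimizers, and that no smaller increase always does. For linear programs, let $N(m,\Delta)$ be the largest possible number of local minimizers with $0<\varepsilon<\bar\varepsilon$, over all real data and all $\bar\varepsilon$. For $m\ge3$ and $\Delta<m$, we prove that $N(m,\Delta)=0$ exactly when $\Delta\le\sqrt m$. Our main result is

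$$\frac1{48}\,\frac{\Delta^2}{m}\ln\frac{em}{\Delta}\ \le\ \ln N(m,\Delta)\ \le\ C\,\frac{\Delta^2}{m}\ln\frac{em}{\Delta}\qquad(6\sqrt m\le\Delta<m), \tag{2}$$

where $C$ is an absolute constant.

## 2. A Sharp Threshold for Convex Programs

We consider the problem

$$(P)\qquad\min f(x)\quad\text{s.t.}\quad x\in\mathcal F=\{x\in\mathbb R^n\mid g_j(x)\le0,\ j=1,\dots,m\},$$

where $f$ and the $g_j$ are convex and continuously differentiable, and $\mathcal F$ is nonempty and bounded. The sets $\mathcal F_\varepsilon=\{x\mid g_j(x)<\varepsilon\text{ for all }j\}$ are then bounded too. Let $f^*$ be the optimal value and fix $\bar\varepsilon>0$. The function of [3] is

$$p_\sigma(x,\varepsilon)=\begin{cases}f(x),&\varepsilon=0,\ x\in\mathcal F,\\ f(x)-\varepsilon\sum_j\ln(\varepsilon-g_j(x))+\sigma\varepsilon,&0<\varepsilon\le\bar\varepsilon,\ x\in\mathcal F_\varepsilon,\\ +\infty,&\text{otherwise.}\end{cases}$$

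Local minimizers are always understood to have finite value. Those with $\varepsilon=0$ solve $(P)$. We call a local minimizer *spurious* if $0<\varepsilon<\bar\varepsilon$. This leaves out minimizers on the artificial bound $\varepsilon=\bar\varepsilon$, of which a linear program has at most one.

Define

$$\sigma^*=\sup\left\{\frac{f^*-p_0(x,\varepsilon)}{\varepsilon}\ \middle|\ 0<\varepsilon\le\bar\varepsilon,\ x\in\mathcal F_\varepsilon\right\}. \tag{3}$$

For $\sigma>\sigma^*$, the global minimizers of $p_\sigma$ are exactly the points $(x^*,0)$ with $x^*$ optimal. For $\sigma<\sigma^*$, none of these points is a global minimizer. If $(P)$ has a Lagrange multiplier $\lambda^*$, then $f^*-f\le\varepsilon\|\lambda^*\|_1$ on $\mathcal F_\varepsilon$, so $\sigma^*$ is finite. This covers all linear programs. We assume $\sigma^*<\infty$ and write

$$\sigma=\sigma^*+m-\Delta .$$

We allow any real $\sigma$. Its sign is immaterial: replacing $f,g_j,\bar\varepsilon$ by $\kappa f(\cdot/\kappa),\kappa g_j(\cdot/\kappa),\kappa\bar\varepsilon$ with $\kappa>0$ only rescales the penalty function and shifts $\sigma$ and $\sigma^*$ by $m\ln\kappa$.

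**Theorem 1.** *If $\sigma\ge\sigma^*+m$, then every local minimizer of $p_\sigma$ has the form $(x^*,0)$, where $x^*$ solves $(P)$.*

*Proof.* Let $0<\varepsilon\le\bar\varepsilon$, $x\in\mathcal F_\varepsilon$, and $G=p_\sigma(x,\varepsilon)-f^*$. By (3), $G\ge m\varepsilon$. Take a solution $x^*$ and put $x_\theta=\theta x+(1-\theta)x^*$ for $0<\theta<1$. Convexity gives $\theta\varepsilon-g_j(x_\theta)\ge\theta(\varepsilon-g_j(x))$. Hence

$$p_\sigma(x_\theta,\theta\varepsilon)-f^*\le\theta G-m\varepsilon\,\theta\ln\theta<\theta G+(1-\theta)m\varepsilon\le G.$$

Letting $\theta\uparrow1$ shows that $(x,\varepsilon)$ is not a local minimizer. □

For smaller $\sigma$ we eliminate $x$. Put $t=1/\varepsilon$, $\bar t=1/\bar\varepsilon$, and

$$\Psi(t)=\min_x\Big\{t(f(x)-f^*)-\sum_j\ln(1-tg_j(x))\Big\}.$$

Here and below, $-\ln z=+\infty$ for $z\le0$. Define

$$W(t)=\Psi(t)+m\ln t-\inf_{t'\ge\bar t}\{\Psi(t')+m\ln t'\},\qquad q(t)=\frac{W(t)+m-\Delta}{t}. \tag{4}$$

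The infimum equals $-\sigma^*$. Thus $W\ge0$ on $[\bar t,\infty)$ and $\min_xp_\sigma(x,1/t)=f^*+q(t)$.

A *dip* is a triple $\bar t<t_1<t_2<t_3$ with $q(t_2)<\min\{q(t_1),q(t_3)\}$. Since $q$ is continuous, a dip yields a spurious minimizer with $1/\varepsilon\in(t_1,t_3)$. We also use (4) for model functions in place of $\Psi$. A dip is unaffected by adding a constant to $\Psi$, and it survives small changes in the three values of $\Psi$ and in the infimum.

**Theorem 2.** *Let $m\ge1$, $0<\Delta<m$, and $N\ge1$. There is a problem $(P)$ in one variable, satisfying Slater's condition, for which $p_\sigma$ with $\bar\varepsilon=1$ has at least $N$ spurious minimizers.*

*Proof.* Choose $T>1$ with $m\ln T/(T-1)<\Delta$. Let $\varphi$ be the convex piecewise linear interpolant of $mx\ln x$ at $0,T^{-N-1},\dots,T^{-1},1$, extended linearly. Then $t\varphi(1/t)$ interpolates $-m\ln t$ piecewise linearly at $1,T,\dots,T^{N+1}$ and is constant afterwards. For this model the infimum in (4) is zero. At $t=T,\dots,T^N$,

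$$t^2q'(t-)=\Delta-\frac{mT\ln T}{T-1}<0<\Delta-\frac{m\ln T}{T-1}=t^2q'(t+).$$

So there are $N$ disjoint dips. They persist when we round the corners of $\varphi$ slightly, making it convex and continuously differentiable, with some Lipschitz constant $L$.

Let $f(x)=\varphi(x)-Bx$ with $B>L+m$, and let $g_j(x)=x+\max\{0,-1-x\}^2$ for every $j$. Then $f^*=f(0)=0$. For $t\ge1$ and $v=1-tx>0$,

$$|tf(x)-t\varphi(1/t)+B-Bv|\le Lv.$$

Also $1-tg_j(x)\le v$, with equality if $v\le2$. Minimizing over $v$ shows that $\Psi(t)-t\varphi(1/t)$ lies between the two constants $m-B+m\ln((B\pm L)/m)$. Their difference tends to zero as $B\to\infty$, so the dips persist for large $B$. □

Theorems 1 and 2 show that the worst-case distance between the two thresholds for convex programs is exactly $m$. Below the upper threshold, the number of spurious minimizers has no bound in terms of $m$.

## 3. A Smaller Threshold for Linear Programs

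From now on $f(x)=c^Tx$ and $g(x)=Ax-b$. Boundedness implies that $A$ has rank $n$ and that $m\ge2$. In this section and the next we translate a solution to the origin, so that $b\ge0$ and $f^*=0$. With $y=tx$,

$$\Psi(t)=\min_y\Big\{c^Ty-\sum_j\ln s_j\ \Big|\ s=\mathbf 1+tb-Ay>0\Big\}.$$

The minimizer is unique and analytic for $t\ge0$. It is characterized by

$$A^T\lambda=-c,\qquad\lambda_j=1/s_j>0. \tag{5}$$

Spurious minimizers therefore correspond bijectively to the local minimizers of $q$ in $(\bar t,\infty)$.

Let $\Lambda=\operatorname{diag}(\lambda)$ and $u=t\Lambda b\ge0$, and let $P$ be the orthogonal projector onto $\ker(A^T\Lambda)$. We have $\Psi'=-b^T\lambda$, and differentiating (5) gives $t\Lambda s'=Pu$. Consequently

$$U:=-t\Psi'=\|u\|_1,\qquad V:=t^2\Psi''=\|Pu\|^2\le U^2. \tag{6}$$

In particular, $\Psi$ is convex and nonincreasing. From (4),

$$tW'=m-U,\qquad t^2q'=\Delta-W-U,\qquad t(W+U)'=m-V. \tag{7}$$

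We call $t\ge\bar t$ *critical* if $W(t)+U(t)=\Delta$. At a spurious minimizer, $t$ is critical and $V(t)\ge m$.

**Theorem 3.** *For a linear program with a nonempty bounded feasible set, the following hold.*

1. *For every $\sigma$, there are at most $2\cdot9^m+1$ critical points, and hence at most that many spurious minimizers.*
2. *Every spurious minimizer is strict and has $x\notin\mathcal F$.*
3. *There is no spurious minimizer if $\Delta\le\sqrt m$.*

*Proof.* For the first part we treat the path algebraically, as is done for its curvature in [11]. The analytic function $V-m$ equals $-m$ at $t=0$, so its zeros are isolated. Consider unknowns $(t,y,\lambda,\dot y,\dot\lambda)$ with $A^T\lambda=-c$ and $A^T\dot\lambda=0$. They form an affine space of dimension $2m+1$. With $s=\mathbf 1+tb-Ay$, impose the quadratic equations

$$\lambda_js_j=1,\qquad\dot\lambda_js_j+\lambda_j(tb-A\dot y)_j=0\quad(1\le j\le m),\qquad-t\,b^T\dot\lambda=m.$$

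In the open region $t>0$, $\lambda>0$, the first two groups determine all unknowns from $t$, the dot being $t\,d/dt$. The last equation then says $V=m$. So each positive zero of $V-m$ gives an isolated point of this variety.

By Milnor's theorem [12], a real variety in $\mathbb R^a$ defined by equations of degree at most two has at most $2\cdot3^{a-1}$ connected components. Hence $V-m$ has at most $2\cdot9^m$ positive zeros. Rolle's theorem and (7) give the first part, which also implies strictness.

Next, $\mathbf 1-\lambda=u-\Lambda Ay$, so $V=\|P(\mathbf 1-\lambda)\|^2$. If $x\in\mathcal F$, then $0<\lambda_j\le1$ for all $j$, and so $V<m$. This proves the second part.

Finally, at a spurious minimizer, (6) gives $\Delta=W+U\ge\sqrt m$. Equality would force $W=0$ and $U=\sqrt m$. But then $t$ would be an interior minimizer of $W$, and (7) would give $U=m$. This is impossible for $m\ge2$. □

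Thus linearity makes the count finite and lowers the threshold for spurious minimizers by at least $\sqrt m$.

## 4. An Upper Bound on the Number of Spurious Minimizers

We now make the bound depend on $\Delta$. Put $k=\Delta^2/m$. The first lemma counts critical points that are close together. The second will be used for those that are far apart. All implied constants in this section are absolute.

**Lemma 4.** *If $\sqrt m<\Delta\le m/200$, then every interval $[t,\,t+t/(128\sqrt m)]$ contains at most $e^{O(\sqrt k)}$ critical points.*

*Proof.* Put $H=V/m-1$. We first continue $H$ to a complex disc around any $t_1>0$ with $|H(t_1)|\le1/2$. Evaluate $P$ and $\pi=Pu$ at $t_1$, so that $\|\pi\|^2\le3m/2$. For complex $|\tau|\le1/(8\sqrt m)$, we have $\|\tau\pi\|<1/6$. With componentwise operations, the map

$$v\mapsto\tau\pi+(I-P)\frac{v^2}{\mathbf 1+v}$$

sends the ball $\|v\|\le1/4$ of $\mathbb C^m$ into itself and has Lipschitz constant at most $7/9$ there. Its fixed point is holomorphic in $\tau$, is real for real $\tau$, and satisfies

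$$Pv=\tau\pi,\qquad(I-P)\frac v{\mathbf 1+v}=0.$$

By (5), for real $\tau$ these equations say that $s_j(t_1(1+\tau))=s_j(t_1)(1+v_j)$. Therefore

$$t_1\big[\Psi'(t_1(1+\tau))-\Psi'(t_1)\big]=\pi^T\frac v{\mathbf 1+v}.$$

The right side has modulus at most $\sqrt m/2$. Cauchy's estimate gives $|t_1^2\Psi''|\le8m$ for $|\tau|\le1/(16\sqrt m)$. Thus $H$ is holomorphic, with $|H|\le10$, on the disc of radius $t_1/(16\sqrt m)$ about $t_1$.

Suppose that the given interval contains two critical points. Between them lies a zero $t_0$ of $H$. Since $U\le\Delta$ at critical points and $U(t)/t$ is nonincreasing, $U(t_0)\le2\Delta$. If $|H|\le1/2$ on $[t_0,t']$, then

$$\frac{2\Delta}{t_0}\ge\Psi'(t')-\Psi'(t_0)\ge\frac m2\Big(\frac1{t_0}-\frac1{t'}\Big).$$

Hence there is a first $t_2>t_0$ with $|H(t_2)|=1/2$. With $\rho=t_0/(16\sqrt m)$, it satisfies $t_2-t_0\le5\Delta t_0/m=80\sqrt k\,\rho$. On every disc of radius $\rho$ centered in $[t_0,t_2]$ we have $|H|\le10$.

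For $z\in[t_0,t_2]$, let

$$a(z)=\ln\frac{10}{\max_{|w-z|\le\rho/8}|H(w)|}.$$

The three circles theorem, with radii $\rho/8,\rho/4,\rho/2$, gives $a(z)\le2a(z')$ whenever $|z-z'|\le\rho/8$. Since $a(t_2)\le\ln20$, we get $a(t_0)\le e^{O(\sqrt k)}$.

Apply Jensen's formula on the disc of radius $7\rho/8$ about a point attaining the maximum in $a(t_0)$. It shows that $H$ has at most $a(t_0)$ zeros within distance $\rho/8$ of $t_0$. This range contains the given interval, and Rolle's theorem finishes the proof. □

**Lemma 5.** *Let $1\le K\le m$, and let $S^1,\dots,S^N\in\mathbb R^K$ be positive vectors with*

$$2K<\sum_{j}\frac{S^l_j}{S^i_j}\le2m\qquad\text{for all }i<l.$$

*Then $N\le2^K\binom{4m}K$.*

*Proof.* Let $Z^i$ maximize $\sum_j\ln Z_j$ over $\operatorname{conv}\{S^l\mid l\ge i\}$. By optimality, $\sum_jZ_j/Z^i_j\le K$ for every $Z$ in this hull. By hypothesis, $\sum_jZ^i_j/S^i_j\le2m$.

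Label $i$ by the integer vector with entries $\lfloor\log_2(Z^i_j/S^i_j)\rfloor$. Since $|\lfloor\log_2z\rfloor|\le z+1/z$, each label has $l_1$ norm at most $3m$. So there are at most $2^K\binom{3m+K}K$ labels. If $i<l$ had the same label, then

$$\sum_j\frac{S^l_j}{S^i_j}\le2\sum_j\frac{Z^l_j}{Z^i_j}\le2K,$$

contrary to the hypothesis. □

**Theorem 6.** *There is an absolute constant $C$ such that, for $\sqrt m<\Delta<m$, a linear program with $m$ constraints and a nonempty bounded feasible set has at most $(em/\Delta)^{C\Delta^2/m}$ spurious minimizers.*

*Proof.* Put $E=k\ln(em/\Delta)=k+\frac k2\ln(m/k)$. Then $E\ge k>1$ and $E\ge\frac12\ln m$. If $\Delta>m/200$, Theorem 3 suffices. So assume $\Delta\le m/200$, which implies $m>40000$.

Choose critical points $t_0<t_1<\dots<t_N$ greedily, so that $t_{i+1}\ge mt_i$ and the intervals $[t_i,mt_i]$ cover all critical points. By Lemma 4, each interval contains at most $O(\sqrt m\ln m)\,e^{O(\sqrt k)}=e^{O(E)}$ of them. It remains to bound $N$.

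For any $t\le t'$, put $r_j=s_j(t')/s_j(t)$. From (5),

$$\sum_j(r_j-1-\ln r_j)=\Psi(t')-\Psi(t)+U(t)\Big(\frac{t'}t-1\Big)\le U(t)\Big(\frac{t'}t-1\Big). \tag{8}$$

Let $S(t)=s(t)/t$. Since $\ln r\le r/2$, it follows that

$$\sum_j\frac{S_j(t')}{S_j(t)}\le2U(t)+\frac{2mt}{t'}. \tag{9}$$

For $i\ge1$, there is a point $\hat t_i\in[e^{-2\Delta/m}t_i,t_i]$ with $U(\hat t_i)=m/2$. Otherwise, since $U(t_i)\le\Delta$, we would have $U<m/2$ on this interval. Then (7) would give $W(e^{-2\Delta/m}t_i)<W(t_i)-\Delta\le0$, although $e^{-2\Delta/m}t_i\ge\bar t$.

Fix $i\ge1$ and define

$$\omega_j=\frac{s_j(t_i)}{s_j(\hat t_i)},\qquad J_i=\Big\{j\ \Big|\ \omega_j\ge\frac m{18\Delta}\Big\}.$$

By (8), $\sum_j(\omega_j-1-\ln\omega_j)\le2\Delta$. All terms are nonnegative. For $j\in J_i$ we have $\omega_j\ge11$, so the term is at least $\omega_j/2$. Hence $|J_i|\le72k$. Enlarge $J_i$ to have exactly $K=\lfloor72k\rfloor$ elements, and note that $2K<m/6$.

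Let $l>i$ and $X_j=S_j(\hat t_l)/S_j(\hat t_i)$. Since $\hat t_l\ge mt_i/2$, (9) gives

$$\sum_jX_j\le m+4\le2m,\qquad\sum_j\frac{X_j}{\omega_j}\le\sum_j\frac{S_j(\hat t_l)}{S_j(t_i)}\le2\Delta+4\le3\Delta.$$

The second bound implies $\sum_{j\notin J_i}X_j\le m/6$.

For a lower bound, put $\delta=\lambda(\hat t_i)-\lambda(t_i)$. Then $A^T\delta=0$, $\delta^Ts(t_i)\ge-m$, and $b^T\delta\ge(m/2-\Delta)/\hat t_i$. Therefore

$$\begin{aligned}\sum_jX_j&\ge\frac{\hat t_i}{\hat t_l}\,\delta^Ts(\hat t_l)=\frac{\hat t_i}{\hat t_l}\big[\delta^Ts(t_i)+(\hat t_l-t_i)\,b^T\delta\big]\\&\ge-2+\Big(1-\frac2m\Big)\Big(\frac m2-\Delta\Big)\ge\frac m3 .\end{aligned}$$

Thus $2K<\sum_{j\in J_i}X_j\le2m$. For each $K$-element set $J$, Lemma 5 applies to the vectors $(S_j(\hat t_i))_{j\in J}$ with $J_i=J$. We conclude that

$$N\le\binom mK2^K\binom{4m}K\le\Big(\frac{8e^2m^2}{K^2}\Big)^K=e^{O(E)}.\qquad\square$$

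The proof explains the exponent. Apart from the first, each well-separated critical point is preceded by an abrupt change in $O(\Delta^2/m)$ slacks, and one set of slacks cannot serve too often.

## 5. Linear Programs with Many Spurious Minimizers

We now construct examples that match Theorem 6. Four new constraints will produce two distant, slightly modified copies of a function $\Psi$. Doubling at a constant cost in inequalities is familiar from parametric programming [9] and from the polyhedral approximation of the disc by Ben-Tal and Nemirovski [13]. Here the barrier terms of the new constraints must also be balanced, so that the copies reach the same level.

We use the following consequence of [14, Theorem 10.8].

**(F)** Suppose that convex functions $F_l:\mathbb R^a\to\mathbb R\cup\{+\infty\}$ converge pointwise to a finite function $F$ on an open convex set $\Omega$. Then the convergence is locally uniform there. If $F$ has a unique minimizer in $\Omega$, then $\inf F_l\to\min_\Omega F$.

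Let $\mathcal C$ be the class of convex functions that are finite exactly on $(1,\infty)$ and tend to $+\infty$ as $t\downarrow1$. For $r\ge1$, put

$$I_r(\psi)=\inf_{t>1}\{\psi(t)+r\ln t\},\qquad\kappa_r=\min_{x>1}\{(r+2)\ln x-\ln(x-1)\},$$

and define

$$T_0\psi(t)=\inf_w\{\psi(w)-\ln(t-w)-\ln w\}-\kappa_r,\qquad T_1\psi(t)=\psi(t)-2\ln t.$$

Both operations preserve $\mathcal C$. Substituting $t=xw$ shows that

$$I_{r+2}(T_0\psi)=I_{r+2}(T_1\psi)=I_r(\psi), \tag{10}$$

and that the first two infima are attained if the last one is.

For large $D$, define $R,\mu,\nu,\gamma$ by

$$(r+1)\ln R=D+\tfrac12\ln D+\kappa_r-1,\quad\mu=\frac{D^2}R,\quad\nu=\sqrt D,\quad\gamma=\ln D-1-\kappa_r. \tag{11}$$

With the abbreviation $z=w-t/R$, the doubling operation is

$$\mathcal D\psi(t)=\inf_{w,h}\big\{\psi(w)+\gamma+h-\ln(t-w)-\ln z-\ln(h+\mu t)-\ln(h+D-\nu z)\big\}. \tag{12}$$

It also preserves $\mathcal C$.

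**Lemma 7.** *Let $\psi\in\mathcal C$ with $I_r(\psi)$ finite. As $D\to\infty$, for each $t>1$,*

$$\mathcal D\psi(t)\to T_0\psi(t),\qquad\mathcal D\psi(Rt)+(r+2)\ln R\to T_1\psi(t).$$

*Moreover, $I_{r+2}(\mathcal D\psi)\to I_r(\psi)$.*

*Proof.* For $1<w<t$ and $h>0$, the expression in (12) tends to

$$\psi(w)-\ln(t-w)-\ln w-\kappa_r+(h-1-\ln h).$$

The first limit follows from (F). For the second, replace $t$ by $Rt$ and substitute $w=t+\zeta/\nu$ and $h=-D+\zeta+\chi$. By (11), the expression plus $(r+2)\ln R$ tends, for $\zeta,\chi>0$, to

$$\psi(t)-2\ln t+(\zeta-1-\ln\zeta)+(\chi-1-\ln\chi).$$

Again (F) applies.

The first limit and (10) give $\limsup I_{r+2}(\mathcal D\psi)\le I_r(\psi)$. For the reverse inequality, put

$$\begin{aligned}Q&=h-\ln(h+\mu t)-\ln(h+D-\nu z),\\ \Phi&=\gamma+Q-\ln(t-w)-\ln z+(r+2)\ln t-r\ln w.\end{aligned}$$

It suffices to prove $\Phi\ge-o(1)$, uniformly over all points with $w>1$ at which the logarithms have positive arguments. For $0<\theta<1$, the inequality $-\ln a\ge1+\ln\theta-\theta a$ and its analogue for $1-\theta$ give

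$$Q\ge2+\ln\theta+\ln(1-\theta)-\theta\mu t-(1-\theta)(D-\nu z). \tag{13}$$

*Case 1: $\mu t\le D/3$.* Take $\theta=1-1/D$ and put $x=t/w$. Since $z\le w$,

$$\Phi\ge\big[(r+2)\ln x-\ln(x-1)-\kappa_r\big]+\frac{\nu z}D-\mu t-o(1).$$

The bracket is nonnegative. If $x\le\sqrt R$, then for large $D$ we have $z\ge w/2$ and $\mu t\le D^2w/\sqrt R\le\nu z/D$. If $x>\sqrt R$, the bracket is at least $\frac{r+1}2\ln R-\kappa_r\ge D/3$. In both cases $\Phi\ge-o(1)$.

*Case 2: $\mu t>D/3$.* Taking $\theta=1/(\mu t)$ in (13) gives

$$\Phi\ge\gamma+1-\ln\mu-D+r\ln R+\Big(1-\frac3D\Big)\nu z-r\ln\frac{Rw}t-\ln z-o(1).$$

If $z\le1/2$, then $t/(Rw)=1-z/w\ge1-z$, so $\ln(Rw/t)\le2z$. If $z>1/2$, then $t/R>1/(3D)$ gives $\ln(Rw/t)\le\ln(1+3Dz)\le2z\ln(2D)$. Hence $r\ln(Rw/t)\le o(\nu)z$ uniformly. Minimizing $(1-o(1))\nu z-\ln z$ over $z>0$, we obtain

$$\Phi\ge\gamma+2+\ln(\nu/\mu)-D+r\ln R-o(1)=-o(1),$$

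where the equality follows from (11). □

Fix $d\ge0$ with $4d+3\le m$, and put $r_i=m-2(d-i)$. Starting from $\psi_\emptyset(t)=-\ln(t-1)$, apply (12) $d$ times, using $r=r_{i-1}$ and a large parameter $D_i$ in step $i$. We call the result a *chain*. We always take the $D_i$ so large that every $R_i>2$ and $I_m$ is finite. The next lemma turns chains into linear programs.

**Lemma 8.** *Let $\psi$ be a chain and let $\bar t\ge1$. There is a sequence of linear programs, each with exactly $m$ constraints, a bounded feasible set, and a Slater point, such that, after constants are added to their functions $\Psi$,*

$$\Psi\to\psi\ \text{ on }(1,\infty),\qquad\inf_{t\ge\bar t}\{\Psi+m\ln t\}\to\inf_{t\ge\bar t}\{\psi+m\ln t\}. \tag{14}$$

*Proof.* Let $y$ consist of variables $w_0,\dots,w_{d-1}$, $h_1,\dots,h_d$, $\xi$, and $v_1,\dots,v_{m-4d-3}$. Put $w_d=t+\xi$ and $z_i=w_{i-1}-w_i/R_i$. Let $L_1,\dots,L_{m-1}$ be the following affine functions of $(t,y)$: the $4d+1$ functions

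$$w_0-1,\qquad w_i-w_{i-1},\quad z_i,\quad h_i+\mu_iw_i,\quad h_i+D_i-\nu_iz_i\quad(1\le i\le d), \tag{15}$$

together with $\xi$ and the $v_j$. For $M>m$, set $c^Ty=\sum h_i+M\xi+\sum v_j$. Up to a constant, $\min_y\{c^Ty-\sum_{j<m}\ln L_j\}$ equals

$$\psi^M(t)=\min_{\xi>0}\{\psi(t+\xi)+M\xi-1-\ln(M\xi)\}.$$

By (F), $\psi^M\to\psi$ on $(1,\infty)$ as $M\to\infty$. Let $I$ be the last infimum in (14). For $t\ge\bar t$ we have $\psi(t+\xi)\ge I-m\ln t-m\xi$, and so $\psi^M(t)+m\ln t\ge I+\ln(1-m/M)$. Thus the functions $\psi^M$ satisfy (14). We now fix $M$ and approximate $\psi^M$.

Where $L_1,\dots,L_{m-1}\ge0$, the numbers $h_i+D_i$, $\xi$, and $v_j$ lie between $0$ and $Y:=c^Ty+\sum D_i$, and $1\le w_i\le t+\xi$. For $t\ge1$, each function in (15) is therefore at most a constant times $t(1+Y)$. It follows that

$$\psi^M(t)\ge-(4d+1)\ln t-O(1)\qquad(t\ge1). \tag{16}$$

At $t=0$, choose $y^0$ with $w_i=2^{i+1}$, $\xi=2^{d+1}$, $v_j=1$, and all $h_i$ large. Then $L_1,\dots,L_{m-1}$ and their linear parts are positive at $(0,y^0)$. The linear parts stay positive at $(t^0,y^0)$ for some $t^0>0$. Choose $B>c^Ty^0/t^0$ and, for small $\eta>0$, add the function

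$$L_m=1+\eta(Bt-c^Ty).$$

Including $-\ln L_m$ in the minimization changes $\psi^M$ into a function $\psi^{M,\eta}$ with

$$\psi^{M,\eta}(t)\ge\psi^M(t)-\ln\Big(1+\eta\Big(Bt+\sum D_i\Big)\Big).$$

This bound, together with evaluation at the old minimizer, gives $\psi^{M,\eta}\to\psi^M$ pointwise as $\eta\downarrow0$. The loss in the bound tends to zero uniformly for bounded $t$. By (16) and $m\ge4d+3$, $\psi^{M,\eta}(t)+m\ln t\to\infty$ as $t\to\infty$, uniformly for $\eta\le1$. Hence the infima over $t\ge\bar t$ converge as well.

Finally, define $A$ and $b$ by

$$\frac{L_j(t,y^0+y)}{L_j(0,y^0)}=1+tb_j-(Ay)_j\qquad(1\le j\le m).$$

The set $\{Ax\le b\}$ is the set on which all linear parts are nonnegative at $t=1$. It has the Slater point $y^0/t^0$. It is bounded, because it has the same recession cone as the nonempty bounded polyhedron $\{y\mid L_j(0,y)\ge0\text{ for all }j\}$.

On this set $h_i\ge\nu_iz_i\ge0$, so the objective is nonnegative. It vanishes at the feasible point with $\xi=0$, $v=0$, $h=0$, and all $z_i=0$. Thus $f^*=0$, and the function $\Psi$ of this program is $\psi^{M,\eta}$ plus a constant. A diagonal sequence completes the proof. □

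**Theorem 9.** *Let $d\ge0$ and $1\le K\le d+1$ be integers with $4d+3\le m$, and suppose that*

$$2\sqrt{Km}+2d+1\le\Delta<m.$$

*Then some linear program with $m$ constraints, a bounded feasible set, and a Slater point has at least $\binom d{K-1}$ spurious minimizers for $\bar\varepsilon=1$.*

*Proof.* For $\beta\in\{0,1\}^i$, put $\psi_\beta=T_{\beta_i}\cdots T_{\beta_1}\psi_\emptyset$, using $r_0,r_1,\dots$ in turn. By (10), $I_{r_i}(\psi_\beta)$ is attained and equals $I:=I_{r_0}(\psi_\emptyset)$.

We claim that for each $i\le d$ there are functions $\psi^l$, obtained by the first $i$ steps of the chain construction, and numbers $R_\beta\ge1$ depending on $l$, such that as $l\to\infty$,

$$\begin{gathered}\psi^l(R_\beta t)+r_i\ln R_\beta\to\psi_\beta(t)\quad(t>1),\\ I_{r_i}(\psi^l)\to I,\qquad|\ln(R_\beta/R_{\beta'})|\to\infty\quad(\beta\ne\beta').\end{gathered} \tag{17}$$

This is trivial for $i=0$. For the induction step, note that $T_0$ and $T_1$ commute with the rescaling $\psi\mapsto\psi(R\,\cdot)+r\ln R$, with $r$ increased by two. Hence (F) gives

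$$(T_a\psi^l)(R_\beta t)+r_{i+1}\ln R_\beta\to T_a\psi_\beta(t)\qquad(a=0,1).$$

Apply Lemma 7 to each $\psi^l$, $l\ge2$. Choose $D$ so large that $R>l\max_\beta R_\beta$ and all three errors are below $1/l$, the first two uniformly on the sets $R_\beta\cdot[1+1/l,\,l]$. Then $R_{\beta0}=R_\beta$ and $R_{\beta1}=RR_\beta$ give (17) for $i+1$.

We next bound the slopes of the limits, which are nonincreasing functions. Say that $\psi$ has type $(a,a')$, with $a,a'\ge0$, if $\psi(t)+a\ln(t-1)+a'\ln t$ is nondecreasing. The function $\psi_\emptyset$ has type $(1,0)$, and $T_1$ adds $(0,2)$ to the type.

The operation $T_0$ adds $(1,1)$. Indeed, let $w$ attain $T_0\psi(t)$. For $0<\theta<1$, put $t'=1+\theta(t-1)$ and $w'=1+\theta(w-1)$. Then $w'/w\ge t'/t$, and using $w'$ in the definition gives

$$T_0\psi(t')\le T_0\psi(t)-(a+1)\ln\theta-(a'+1)\ln(t'/t),$$

as required.

Now let $\beta\in\{0,1\}^d$ have exactly $K-1$ zeros. Then $\psi_\beta$ has type $(K,2d+1-K)$, so

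$$U_\beta(t):=-t\psi_\beta'(t+)\le\frac K{t-1}+2d+1.$$

Define $W_\beta$ and $q_\beta$ from $\psi_\beta$ by (4) with $\bar t=1$. Let $t_\beta>1$ be a zero of $W_\beta$, and put $t^\circ=\max\{t_\beta,\,1+\sqrt{K/m}\}$. Since $\psi_\beta$ is nonincreasing, $W_\beta(t^\circ)\le m\ln(t^\circ/t_\beta)<\sqrt{Km}$. Hence

$$W_\beta(t^\circ)+U_\beta(t^\circ)<2\sqrt{Km}+2d+1\le\Delta.$$

As in (7), this means $q_\beta'(t^\circ+)>0$. Also $q_\beta(t)\to\infty$ as $t\downarrow1$. So $q_\beta$ has a dip.

Let $q^l$ be defined from the chain $\psi^l$ by (4). By (17) with $i=d$, we have $R_\beta\,q^l(R_\beta t)\to q_\beta(t)$. For large $l$, the chain therefore has $\binom d{K-1}$ disjoint dips. Lemma 8 transfers them to a linear program. □

Recall that $N(m,\Delta)$ is the largest number of spurious minimizers at $\sigma=\sigma^*+m-\Delta$, over all $\bar\varepsilon>0$ and all linear programs with $m$ constraints and a nonempty bounded feasible set.

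**Theorem 10.** *Let $m\ge3$ and $\Delta<m$. Then $N(m,\Delta)=0$ if and only if $\Delta\le\sqrt m$. If $\Delta\ge6\sqrt m$, then*

$$\Big(\frac{em}\Delta\Big)^{\Delta^2/(48m)}\le N(m,\Delta)\le\Big(\frac{em}\Delta\Big)^{C\Delta^2/m}.$$

*These statements remain true if only programs satisfying Slater's condition are admitted.*

*Proof.* The upper bounds are Theorems 3 and 6.

Let $\sqrt m<\Delta<m$, and take the chain $\psi_\emptyset$ with $d=0$. For it, $U=t/(t-1)$ and $V=U^2$. Choose $\bar t$ slightly below $\Delta/(\Delta-1)$, so that $\Delta<U(\bar t)<m$. Then $W$ increases on $[\bar t,\infty)$, so $W(\bar t)=0$. Thus $W+U$ starts above $\Delta$, by an amount that we can make arbitrarily small. Near $\Delta/(\Delta-1)$, the quantity $t(W+U)'=m-U^2$ is negative and bounded away from zero. So $W+U$ crosses $\Delta$ downwards at some $t>\bar t$, and $q$ has a dip. Lemma 8 gives $N(m,\Delta)\ge1$.

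Now let $6\sqrt m\le\Delta<m$, which implies $\Delta>36$. The integers

$$d=\lfloor\Delta/5\rfloor,\qquad K=\lfloor\Delta^2/(16m)\rfloor\ge2$$

satisfy the hypotheses of Theorem 9. Moreover,

$$K-1\ge\frac{\Delta^2}{48m},\qquad\frac d{K-1}\ge\frac{16m}\Delta\Big(\frac15-\frac1{36}\Big)\ge\frac{em}\Delta.$$

The lower bound follows from $\binom d{K-1}\ge(d/(K-1))^{K-1}$. □

Theorem 10 describes the passage from global to local exactness for linear programs. For each fixed $\theta\in(0,1)$, the worst-case number of spurious minimizers at $\sigma=\sigma^*+\theta m$ is exponential in $m$. For each fixed $a\ge6$, it grows polynomially in $m$ at $\sigma=\sigma^*+m-a\sqrt m$. It is zero from $\sigma^*+m-\sqrt m$ onwards. The examples use coefficients of very different magnitudes, and we claim no lower bound for data of polynomial bit length.
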